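\documentclass[reqno]{amsart}
\usepackage{amssymb,amsthm,amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\numberwithin{equation}{section}
\renewcommand{\labelenumi}{(\alph{enumi})}
\newcommand{\wt}{\widetilde}
\newcommand{\Reg}{\mathcal{R}}

\title[H\"older stability and ill-posed linearizations]{H\"older stability and ill-posed linearizations in Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We ask whether an inverse problem that is stable on an open set can have an ill-posed linearization at every point. For operators with a Lipschitz continuous derivative, the critical H\"older exponent is $1/2$, and at this exponent the answer depends on the geometry of the spaces. If the parameter space is $2$-convex and the data space is uniformly convex, then exponent $1/2$ forces local Lipschitz stability outside a porous set. In $\ell^{p}$ with $p>2$, the same exponent is compatible with an everywhere compact derivative. In $\ell^{p}$ and $L^{p}$, $1<p<\infty$, we determine all stability moduli $\phi$ that allow everywhere ill-posed linearizations. In Hilbert space, the condition is $\int_{0}^{1}\phi(t)^{2}t^{-5}\,dt<\infty$. As a consequence, local convergence of the Levenberg--Marquardt method extends to the critical exponent for generic solutions in the first setting, and can fail for generic solutions in the second.
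\end{abstract}
\maketitle

\section{Introduction}
Let $X$ and $Y$ be real Banach spaces, and let $U\subset X$ be open and convex. This paper concerns the equation
\begin{equation} \label{NOE}
F(x)=y,\quad x\in U,
\end{equation}
where $F:U\to Y$ has a Lipschitz continuous Fr\'echet derivative and satisfies a stability estimate, for example the H\"older estimate
\begin{equation} \label{Holder}
\|x-\wt{x}\|\leq C\|F(x)-F(\wt{x})\|^{\theta},\quad x,\wt{x}\in U.
\end{equation}
The Levenberg--Marquardt method (LM-method) replaces \eqref{NOE} by a sequence of linearized equations and regularizes each of them. We ask whether, under \eqref{Holder}, these equations can be ill-posed at all. Call $x$ \emph{regular} if $F'(x)$ is injective and has closed range. It is elementary that every point is regular if $\theta>1/2$. Our first main result is that the regular points remain dense for $\theta=1/2$, and even under a slightly weaker estimate, provided that $X$ is $2$-convex and $Y$ is uniformly convex. Our second main result shows that this is sharp, by a complete classification of the stability moduli for $X=Y=\ell^{p}$. For H\"older estimates, it says that an operator without regular points exists exactly for
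\[
\text{no }\theta\quad(1<p<2),\qquad \theta<\tfrac12\quad(p=2),\qquad \theta\leq\tfrac12\quad(2<p<\infty).
\]
Whenever such an operator exists, it can be chosen as a homeomorphism of $\ell^{p}$ whose derivative is compact at every point. These results are Theorems~\ref{thm:dense}, \ref{thm:smallp} and~\ref{thm:class}.

The regularizing LM-method is due to Hanke~\cite{Hanke}, and its Banach space version to Jin~\cite{Jin}. The use of a H\"older stability estimate in the analysis of iterative methods was developed by de Hoop--Qiu--Scherzer~\cite{dHQS} and Mittal--Giri~\cite{MG} for the Landweber iteration. For the LM-method, it was carried out by Ishida--Nagayasu--Nakamura~\cite{INN} in Hilbert spaces and by Ishida--Nagayasu~\cite{IN} in $p$-convex Banach spaces. All four papers require $\theta>1/2$, so that the stability estimate absorbs the Taylor remainder. In \cite{IN}, this threshold is the same for all $p$. Our results show that the endpoint separates $p=2$ from $p>2$: at $\theta=1/2$, local convergence holds for an open dense set of solutions in the first case, if $Y$ is uniformly convex, and can fail for all solutions outside a meagre set in the second. No smallness of the constant in \eqref{Holder} is needed.

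That a nonlinear equation and its linearization need not be ill-posed simultaneously is known from examples of Engl--Kunisch--Neubauer~\cite{EKN} and Schock~\cite{Schock}. Between different sequence spaces, the classical Mazur maps are H\"older stable, see Benyamini--Lindenstrauss~\cite[Chapter~9]{BL}, and they provide examples with compact derivatives. The relation between compactness of a smooth map and of its derivatives is studied in Deville--H\'ajek~\cite{DH}. We know of no earlier result that determines which moduli of stability force regular points. Our proof runs a random walk along approximate null directions of $F'$, and then uses ideas from the embedding theory of trees. The obstruction to embedding trees in uniformly convex spaces is due to Bourgain~\cite{Bourgain}, its integral form in $L^{p}$ to Tessera~\cite{Tessera}, and the device of forking a random walk to Lee--Naor--Peres~\cite{LNP}. Our examples multiply each coordinate of a sequence by a function of the norm of its tail. Tail norms are a classical tool of Kadec for constructing homeomorphisms, see Bessaga--Pe\l czy\'nski~\cite{BP}.

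Section~\ref{sec:geometry} contains the geometric tools, and Section~\ref{sec:LM} the setting and the main estimates. Section~\ref{sec:well} proves the density of regular points, and Section~\ref{sec:ill} gives the examples and the classification. The consequences for the LM-method are drawn in Section~\ref{sec:conv}.

\section{Geometry of Banach spaces} \label{sec:geometry}
In this section, we fix the notation and prove two lemmas that do not involve stability. All spaces are real and nontrivial, and $B(z,R)$ denotes an open norm ball.

\subsection{Convexity}
For $p>1$, let $J_{p}$ be the duality mapping of $X$, that is, the subdifferential of $\frac1p\|\cdot\|^{p}$. The space is smooth if $J_{p}$ is single-valued.
\begin{definition}[\textup{\cite[\S2.3]{SKHK}}]
Let $p\geq2$. We call $X$ $p$-convex, with constant $C_{X}>0$, if
\[
\|x+h\|^{p}\geq\|x\|^{p}+p\langle x^{\ast},h\rangle+C_{X}\|h\|^{p},\quad x,h\in X,\ x^{\ast}\in J_{p}(x).
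\]
\end{definition}
Taking $x=0$ gives $C_{X}\leq1$. Averaging over $\pm h$ gives
\begin{equation} \label{midpoint}
\tfrac12\left(\|x+h\|^{p}+\|x-h\|^{p}\right)\geq\|x\|^{p}+C_{X}\|h\|^{p}.
\end{equation}
If $X$ is also smooth, the Bregman distance
\[
D_{p}(x,\wt{x})=\tfrac1p\|x\|^{p}-\tfrac1p\|\wt{x}\|^{p}-\langle J_{p}(\wt{x}),x-\wt{x}\rangle
\]
satisfies $D_{p}(x,\wt{x})\geq p^{-1}C_{X}\|x-\wt{x}\|^{p}$.
\begin{remark} \label{rmk:spaces}
For $1<p<\infty$, the spaces $\ell^{p}$ and $L^{p}$ are smooth and $\max\{2,p\}$-convex~\cite[\S2.3]{SKHK}. By a theorem of Pisier~\cite{Pisier}, every uniformly convex space has an equivalent $q$-convex norm for some $q\geq2$.
\end{remark}

\subsection{Paths}
Let $N=2^{n}$ and $y_{0},\dots,y_{N}\in Y$. For $0\leq k\leq n$, let $\mathcal{I}_{k}$ be the family of the $2^{n-k}$ intervals $[j2^{k},(j+1)2^{k}]\subset[0,N]$, $j\in\mathbb{Z}$. For such an interval $I=[a,b]$ of length $|I|=b-a$, put
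\[
w_{I}=\frac{y_{b}-y_{a}}{|I|},\qquad A_{I}(i)=y_{a}+(i-a)w_{I},\qquad \Gamma(I)=\frac{1}{|I|}\max_{i\in I\cap\mathbb{Z}}\|y_{i}-A_{I}(i)\|.
\]
The next lemma says that a path with bounded steps is nearly affine on most dyadic intervals. It is an estimate of the type introduced by Jones~\cite{Jones}, and the proof uses the martingale argument of \cite{Pisier}.
\begin{lemma} \label{lem:path}
Let $Y$ be $q$-convex with constant $C_{Y}$, and let $\|y_{i}-y_{i-1}\|\leq\lambda$ for $1\leq i\leq N$. Then,
\[
\sum_{k=1}^{n}2^{k-n}\sum_{I\in\mathcal{I}_{k}}\Gamma(I)^{q}\leq\frac{(2\lambda)^{q}}{C_{Y}}.
\]
\end{lemma}
\begin{proof}
For $I\in\mathcal{I}_{k}$ with $k\geq1$, let $I^{\pm}$ be the two halves of $I$. Since $w_{I}$ is the mean of $w_{I^{-}}$ and $w_{I^{+}}$, the number $\beta(I)=\|w_{I^{\pm}}-w_{I}\|$ does not depend on the sign. Let $\beta_{k}^{q}$ and $\Gamma_{k}^{q}$ be the averages of $\beta(I)^{q}$ and $\Gamma(I)^{q}$ over $\mathcal{I}_{k}$. By \eqref{midpoint},
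\[
C_{Y}\beta(I)^{q}\leq\tfrac12\left(\|w_{I^{-}}\|^{q}+\|w_{I^{+}}\|^{q}\right)-\|w_{I}\|^{q}.
\]
After averaging, the right-hand sides telescope in $k$, so that $C_{Y}\sum_{k}\beta_{k}^{q}\leq\lambda^{q}$.

On $I^{\pm}$, the affine maps $A_{I^{\pm}}$ and $A_{I}$ differ by at most $\frac12|I|\beta(I)$. Hence,
\[
\Gamma(I)\leq\tfrac12\beta(I)+\tfrac12\max\{\Gamma(I^{-}),\Gamma(I^{+})\}.
\]
Minkowski's inequality gives $\Gamma_{k}\leq\frac12\beta_{k}+2^{1/q-1}\Gamma_{k-1}$. Since $\Gamma_{0}=0$ and $q\geq2$, it follows that
\[
\Bigl(\sum_{k}\Gamma_{k}^{q}\Bigr)^{1/q}\leq\frac{1}{2(1-2^{-1/2})}\Bigl(\sum_{k}\beta_{k}^{q}\Bigr)^{1/q}\leq2\lambda C_{Y}^{-1/q}. \qedhere
\]
\end{proof}

\subsection{Sequence spaces}
For $x=(x_{n})_{n\geq1}\in\ell^{p}$, we write
\[
T_{n}=T_{n}(x)=\sum_{m\geq n}|x_{m}|^{p}.
\]
Let $e_{n}$ be the unit vectors, $E_{N}=\operatorname{span}\{e_{1},\dots,e_{N}\}$ and $E=\bigcup_{N}E_{N}$. Let $\Pi_{N}$ be the coordinate projection onto $E_{N}$. The following lemma reduces the regularity of our examples to a finite-dimensional estimate.
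\begin{lemma} \label{lem:smooth}
Let $1<p<\infty$ and $F(x)=(x_{n}v_{n}(x))_{n\geq1}$, where $v_{n}:\ell^{p}\to\mathbb{R}$ is continuous, depends only on $(|x_{m}|)_{m\geq n}$, and vanishes at $0$. Suppose that each $F|_{E_{N}}$ is of class $C^{1}$, and that on $\{x\in E_{N}\mid x_{N}\neq0\}$ it is of class $C^{2}$ with
\begin{equation} \label{second}
\|F''(x)[h,h]\|\leq K\|h\|^{2},\quad h\in E_{N},
\end{equation}
where $K$ is independent of $N$. Then, $F:\ell^{p}\to\ell^{p}$ is Fr\'echet differentiable, $F'$ has Lipschitz constant $2K$, and
\begin{equation} \label{finite}
F'(x)=\Pi_{N}F'(x)\Pi_{N},\quad x\in E_{N}.
\end{equation}
In particular, $F'(x)$ is compact for every $x\in\ell^{p}$.
\end{lemma}
\begin{proof}
By polarization, the bilinear map in \eqref{second} has norm at most $2K$. Thus, the derivative of $F|_{E_{N}}$ is $2K$-Lipschitz on each half-space $\{\pm x_{N}>0\}$. Being continuous, it is $2K$-Lipschitz on $E_{N}$. These derivatives are consistent for different $N$ and define linear maps $A(x):E\to E$ for $x\in E$. We have $A(0)=0$ and
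\[
\|A(x)-A(\wt{x})\|\leq2K\|x-\wt{x}\|,\qquad\|F(x+h)-F(x)-A(x)h\|\leq K\|h\|^{2}
\]
for $x,\wt{x},h\in E$. Therefore, $A$, $F|_{E}$ and both inequalities extend to $\ell^{p}$ by density. The extension of $F|_{E}$ is $F$, because each coordinate of $F$ is continuous.

Let $x\in E_{N}$. Clearly, $F'(x)E_{N}\subset E_{N}$. For $m>N$, we have
\[
F(x+se_{m})-F(x-se_{m})=2sv_{m}(se_{m})e_{m}=o(s)\quad(s\to0),
\]
and so $F'(x)e_{m}=0$. This proves \eqref{finite}. For arbitrary $x$, the operator $F'(x)$ is the norm limit of the finite-rank operators $F'(\Pi_{N}x)$.
\end{proof}

\section{LM-method and linearized problems} \label{sec:LM}
In this section, we recall the method and prepare the estimates on $F'$. Let $F(x^{\dagger})=y$ and $\|y^{\delta}-y\|\leq\delta$, where $\delta=0$ stands for exact data. Whenever the LM-method is discussed, $X$ is $p$-convex and smooth, $Y$ is smooth, $r>1$, $0<\mu<1$ and $\tau>1/\mu$.

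Put $x_{0}^{\delta}=x_{0}$ and $d_{k}=\|y^{\delta}-F(x_{k}^{\delta})\|$. Given $x_{k}^{\delta}$ and $\alpha>0$, the functional
\[
\Phi_{\alpha}(x)=\frac1r\|y^{\delta}-F(x_{k}^{\delta})-F'(x_{k}^{\delta})(x-x_{k}^{\delta})\|^{r}+\alpha D_{p}(x,x_{k}^{\delta})
\]
has a unique minimizer $x_{k}^{\delta}(\alpha)$, which depends continuously on $\alpha$, see \cite[Lemma~3.1]{Jin} and \cite[Lemma~3.4]{IN}. The optimality condition shows that
\begin{equation} \label{range}
J_{p}(x_{k}^{\delta}(\alpha))-J_{p}(x_{k}^{\delta})\in\operatorname{Ran}F'(x_{k}^{\delta})^{\ast}.
\end{equation}
The next iterate is $x_{k+1}^{\delta}=x_{k}^{\delta}(\alpha_{k})$, where $\alpha_{k}>0$ solves
\begin{equation} \label{mu}
\psi_{k}(\alpha):=\|y^{\delta}-F(x_{k}^{\delta})-F'(x_{k}^{\delta})(x_{k}^{\delta}(\alpha)-x_{k}^{\delta})\|=\mu d_{k}.
\end{equation}
The step is undefined if there is no such root. The stopping index $k_{\ast}$ is the first $k$ with $d_{k}\leq\tau\delta$, and $k_{\ast}=\infty$ if there is none.

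\subsection{Assumptions}
We allow a general modulus of stability.
\begin{assumption} \label{asm}
The set $U\subset X$ is nonempty, open and convex, and $F:U\to Y$ is Fr\'echet differentiable.
\begin{enumerate}
\item There is $L>0$ with $\|F'(x)-F'(\wt{x})\|\leq L\|x-\wt{x}\|$ for $x,\wt{x}\in U$.
\item The function $\phi:(0,1]\to(0,\infty)$ is nondecreasing, and
\begin{equation} \label{stab}
\phi(\|x-\wt{x}\|)\leq\|F(x)-F(\wt{x})\|,\quad x,\wt{x}\in U,\ 0<\|x-\wt{x}\|\leq1.
\end{equation}
\end{enumerate}
\end{assumption}
The estimate \eqref{Holder} corresponds to $\phi(t)=ct^{1/\theta}$. We put
\[
\sigma(x)=\inf_{\|h\|=1}\|F'(x)h\|,\qquad\Reg=\{x\in U\mid\sigma(x)>0\}.
\]
Then, $\Reg$ is the set of regular points. Under Assumption~\ref{asm}~(a), $\sigma$ is $L$-Lipschitz, so that $\Reg$ is open, and
\begin{equation} \label{Taylor}
\|F(x+h)-F(x)-F'(x)h\|\leq\tfrac{L}{2}\|h\|^{2},\quad x,\ x+h\in U.
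\end{equation}

\subsection{Preliminary estimates}
We begin with two elementary facts.
\begin{lemma} \label{lem:elementary}
Suppose that Assumption~\ref{asm}~(a) holds.
\begin{enumerate}
\item Let $z\in\Reg$ and $m=\sigma(z)/2$. For $x,\wt{x}\in U\cap B(z,m/L)$, we have $\sigma(x)\geq m$ and $\|F(x)-F(\wt{x})\|\geq m\|x-\wt{x}\|$.
\item If Assumption~\ref{asm}~(b) holds and $\sup_{t}\phi(t)/t^{2}=\infty$, then $\Reg=U$.
\end{enumerate}
\end{lemma}
\begin{proof}
On the convex set in (a), we have $\|F'(x)-F'(z)\|\leq m$. This gives the first inequality, and the mean value inequality for $F-F'(z)$ gives the second. For (b), suppose that $\sigma(x)=0$. For small $t$ and all unit vectors $h$, \eqref{stab} and \eqref{Taylor} give $\phi(t)\leq t\|F'(x)h\|+Lt^{2}/2$. Hence, $\phi(t)\leq Lt^{2}/2$ for small $t$, and the supremum is finite.
\end{proof}

The argument for (b) uses a single step in an approximate null direction, and it gives nothing for $\phi(t)=ct^{2}$ with $c\leq L/2$. Our key estimate uses many steps and accumulates a contribution from every scale.
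\begin{lemma} \label{lem:key}
Let $X$ be $2$-convex and $Y$ be $q$-convex, and suppose that Assumption~\ref{asm} holds. Let $0<t\leq R\leq1/2$ and $B(z,2R)\subset U$. Assume that
\[
2t<R_{\ast}:=\frac14\Bigl(\frac{C_{X}\phi(R)}{L}\Bigr)^{1/2}\qquad\text{and}\qquad\sigma(x)<\frac{Lt}{2}\quad\text{for all }x\in B(z,R).
\]
Then, $R_{\ast}\leq R$ and
\begin{equation} \label{key}
\int_{2t}^{R_{\ast}}\Bigl(\frac{\phi(s)}{s^{2}}\Bigr)^{q}\frac{ds}{s}\leq\frac{1}{C_{Y}}\Bigl(\frac{192L}{C_{X}}\Bigr)^{q}.
\end{equation}
\end{lemma}
\begin{proof}
For each $x\in B(z,R)$, choose a unit vector $h(x)$ with $\|F'(x)h(x)\|<Lt/2$. By \eqref{Taylor},
\begin{equation} \label{step}
\|F(x\pm th(x))-F(x)\|<Lt^{2}.
\end{equation}
In the same way, $\phi(R)\leq\|F(z+Rh(z))-F(z)\|\leq LR^{2}$. Let $N=2^{n}$ be the largest power of $2$ with $NLt^{2}\leq\phi(R)$. It exists because $2t<R_{\ast}$. We define $s_{k}>0$ by
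\begin{equation} \label{sk}
s_{k}^{2}=2^{k-3}C_{X}t^{2},\quad 0\leq k\leq n.
\end{equation}
The choice of $N$ gives $s_{0}<2t<R_{\ast}<s_{n}\leq R$.

We first construct the walk. With independent uniform signs $\epsilon_{1},\dots,\epsilon_{N}$, put
\[
Z_{0}=z,\qquad Z_{i}=Z_{i-1}+\epsilon_{i}th(Z_{i-1}),\qquad y_{i}=F(Z_{i}).
\]
The probability space is finite, so no regularity of $h(\cdot)$ is needed. The walk never leaves $B(z,R)$. Indeed, if $Z_{0},\dots,Z_{i-1}\in B(z,R)$, then $\|Z_{i}-z\|<2R\leq1$, and \eqref{step} gives $\|F(Z_{i})-F(z)\|<iLt^{2}\leq\phi(R)$. By \eqref{stab}, this forces $\|Z_{i}-z\|<R$. Lemma~\ref{lem:path}, applied to every realization of $(y_{i})$, yields
\begin{equation} \label{upper}
\sum_{k=1}^{n}2^{k-n}\sum_{I\in\mathcal{I}_{k}}\mathbb{E}\,\Gamma(I)^{q}\leq\frac{(2Lt^{2})^{q}}{C_{Y}}.
\end{equation}

We next bound the terms of \eqref{upper} from below. Fix $k\leq n$ with $s_{k}\geq2t$, put $m=2^{k-1}$, and let $I=[c-m,c+m]\in\mathcal{I}_{k}$. Let $\wt{Z}$ be the walk that uses $\epsilon_{1},\dots,\epsilon_{c}$ and new independent signs afterwards. It has the same law as $Z$, and we mark the quantities belonging to it by a tilde. Put $W_{j}=Z_{c+j}-\wt{Z}_{c+j}$, and let $\mathcal{F}_{j}$ be generated by the signs of both walks up to time $c+j$. Applying \eqref{midpoint} once for each of the two new signs, we obtain
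\[
\mathbb{E}\left(\|W_{j+1}\|^{2}\mid\mathcal{F}_{j}\right)\geq\|W_{j}\|^{2}+2C_{X}t^{2},\quad 0\leq j<m.
\]
Let $\nu$ be the first $j\leq m$ with $\|W_{j}\|\geq s_{k}$, and let $\nu=m$ if there is none. Then, $W_{0}=0$ and $\|W_{\nu}\|\leq s_{k}+2t\leq2s_{k}$. Optional stopping and \eqref{sk} give
\[
2C_{X}t^{2}\,\mathbb{E}\nu\leq\mathbb{E}\|W_{\nu}\|^{2}\leq4s_{k}^{2}=C_{X}t^{2}m.
\]
Thus, $\nu<m$ with probability at least $1/2$. On this event, $s_{k}\leq\|W_{\nu}\|\leq1$, and \eqref{stab} gives
\begin{equation} \label{separate}
\max_{i\in I\cap\mathbb{Z}}\|y_{i}-\wt{y}_{i}\|\geq\phi(s_{k}).
\end{equation}

Put $S=2^{k}(\Gamma(I)+\wt{\Gamma}(I))$. The paths $y$ and $\wt{y}$ agree at times $c-m$ and $c$. Hence, the affine map $A_{I}-\wt{A}_{I}$ vanishes at $c-m$ and has norm at most $S$ at $c$. Its norm is therefore at most $2S$ on $I$, and the left-hand side of \eqref{separate} is at most $3S$. Since $\Gamma(I)$ and $\wt{\Gamma}(I)$ have the same law, we conclude that
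\begin{equation} \label{lower}
\mathbb{E}\,\Gamma(I)^{q}\geq\mathbb{E}\Bigl(\frac{S}{2^{k+1}}\Bigr)^{q}\geq\frac12\Bigl(\frac{\phi(s_{k})}{6\cdot2^{k}}\Bigr)^{q}=\frac12\Bigl(\frac{C_{X}t^{2}}{48}\cdot\frac{\phi(s_{k})}{s_{k}^{2}}\Bigr)^{q}.
\end{equation}

It follows from \eqref{upper} and \eqref{lower} that
\[
\sum_{k\leq n,\ s_{k}\geq2t}\Bigl(\frac{\phi(s_{k})}{s_{k}^{2}}\Bigr)^{q}\leq\frac{2}{C_{Y}}\Bigl(\frac{96L}{C_{X}}\Bigr)^{q}.
\]
The corresponding intervals $[s_{k-1},s_{k}]$ cover $[2t,R_{\ast}]$. On each of them, $\phi(s)/s^{2}\leq2\phi(s_{k})/s_{k}^{2}$ and $\int ds/s=\frac12\log2<\frac12$. This proves \eqref{key}.
\end{proof}

The last lemma shows that, on an open set without regular points, approximate null directions can be found in every closed subspace of finite codimension. The proof is that of the constant rank theorem.
\begin{lemma} \label{lem:codim}
Suppose that Assumption~\ref{asm} holds and that $\sigma=0$ on an open set $V\subset U$. Then, for no $x\in V$ is $F'(x)$ bounded below on a closed subspace of finite codimension.
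\end{lemma}
\begin{proof}
Suppose that the set $V_{0}$ of such $x\in V$ is nonempty. For $x\in V_{0}$, the operator $F'(x)$ has closed range and a finite-dimensional kernel, which is nontrivial since $\sigma(x)=0$. Choose $z\in V_{0}$ with $\dim\ker F'(z)$ minimal, and write $X=\ker F'(z)\oplus X_{1}$ with $X_{1}$ closed. By the open mapping theorem and the continuity of $F'$, there are $m>0$ and a ball $B\subset V$ centered at $z$ such that
\[
\|F'(x)w\|\geq m\|w\|,\quad x\in B,\ w\in X_{1}.
\]
Hence, $B\subset V_{0}$, and minimality gives $X=\ker F'(x)\oplus X_{1}$ for $x\in B$.

Fix $0\neq e\in\ker F'(z)$, and let $v(x)$ be the unique element of $\ker F'(x)\cap(e+X_{1})$. For $x,\wt{x}\in B$, we have $v(x)-v(\wt{x})\in X_{1}$, and so
\[
m\|v(x)-v(\wt{x})\|\leq\|(F'(\wt{x})-F'(x))v(\wt{x})\|\leq L\|x-\wt{x}\|\,\|v(\wt{x})\|.
\]
Taking $\wt{x}=z$ shows that $v$ is bounded on $B$, and therefore Lipschitz. The local solution of $\dot{x}=v(x)$, $x(0)=z$, is a nonconstant curve on which $F$ is constant. This contradicts \eqref{stab}.
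\end{proof}

\section{Well-Posed Linearizations} \label{sec:well}
In this section, we give two conditions under which the regular points are dense. By Lemma~\ref{lem:elementary}~(a), the problem is Lipschitz stable near each such point.

\begin{theorem} \label{thm:dense}
Let $X$ be $2$-convex and $Y$ be $q$-convex. Suppose that Assumption~\ref{asm} holds with
\begin{equation} \label{Dini}
\int_{0}^{1}\Bigl(\frac{\phi(t)}{t^{2}}\Bigr)^{q}\frac{dt}{t}=\infty.
\end{equation}
Then, $\Reg$ is open and dense in $U$. Moreover, if $\phi(t)=ct^{2}$, then $U\setminus\Reg$ is porous in the following sense. There is $\kappa>0$, depending only on $c/L$, $q$, $C_{X}$ and $C_{Y}$, such that whenever $B(z,2R)\subset U$ and $R\leq1/2$, some $x\in B(z,R)$ satisfies
\[
\sigma(x)\geq\kappa LR\qquad\text{and}\qquad B(x,\kappa R)\subset\Reg.
\]
\end{theorem}
\begin{remark} \label{rmk:Mazur}
By Remark~\ref{rmk:spaces}, the case $\phi(t)=ct^{2}$ covers every uniformly convex $Y$. The function $x\mapsto|x|x$ on $\mathbb{R}$ shows that $\Reg\neq U$ is possible. Some condition on $Y$ is necessary. Indeed, for $p\geq2$, consider the Mazur map
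\[
M:\ell^{p}\to\ell^{p/2},\qquad M(x)=(|x_{n}|x_{n})_{n\geq1}.
\]
It satisfies $\|M(x)-M(\wt{x})\|\geq\frac12\|x-\wt{x}\|^{2}$. Its derivative $M'(x)h=(2|x_{n}|h_{n})_{n}$ is $2$-Lipschitz in $x$ and satisfies \eqref{finite}, and hence is always compact. For $p=2$, the parameter space is a Hilbert space and $Y=\ell^{1}$.
\end{remark}
\begin{proof}[Proof of Theorem~\ref{thm:dense}]
Let $B(z,2R)\subset U$ with $R\leq1/2$. The number $R_{\ast}$ in Lemma~\ref{lem:key} does not depend on $t$. If $\sigma=0$ on $B(z,R)$, then \eqref{key} holds for all small $t$, contrary to \eqref{Dini}. Hence, $\Reg$ is dense.

If $\phi(t)=ct^{2}$, then $R_{\ast}=\frac14(C_{X}c/L)^{1/2}R$. Choose $\kappa\in(0,1/2]$ with
\[
\log\frac{(C_{X}c/L)^{1/2}}{16\kappa}>\frac{1}{C_{Y}}\Bigl(\frac{192L}{C_{X}c}\Bigr)^{q},
\]
and put $t=2\kappa R$. Then, $2t<R_{\ast}$, but the conclusion of Lemma~\ref{lem:key} is false. Thus, $\sigma(x)\geq Lt/2=\kappa LR$ for some $x\in B(z,R)$. Since $\sigma$ is $L$-Lipschitz, it is positive on $B(x,\kappa R)$.
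\end{proof}

In $\ell^{p}$ with $p<2$, no condition on $\phi$ or on $Y$ is needed.
\begin{theorem} \label{thm:smallp}
Let $X=\ell^{p}$ with $1\leq p<2$, let $Y$ be any Banach space, and suppose that Assumption~\ref{asm} holds. Then, $\Reg$ is open and dense in $U$.
\end{theorem}
\begin{proof}
Suppose that $\sigma=0$ on $B(z,2R)\subset U$, where $R\leq1/2$. Fix $N\in\mathbb{N}$, and put $t=RN^{-1/p}$ and $Z_{0}=z$. By Lemma~\ref{lem:codim}, no $F'(x)$ with $x\in B(z,2R)$ is bounded below on any of the subspaces $\ker\Pi_{j}$. Hence, we can successively choose unit vectors $h^{1},\dots,h^{N}$ with finite, pairwise disjoint supports such that
\[
\|F'(Z_{i-1})h^{i}\|<Lt/2,\qquad\text{where } Z_{i}=Z_{i-1}+th^{i}.
\]
The construction can be continued up to $i=N$ because $\|Z_{i}-z\|=i^{1/p}t\leq R$. By \eqref{stab} and \eqref{Taylor},
\[
\phi(R)\leq\|F(Z_{N})-F(z)\|\leq NLt^{2}=LR^{2}N^{1-2/p}.
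\]
Letting $N\to\infty$ contradicts $\phi(R)>0$.
\end{proof}

\section{Ill-Posed Linearizations} \label{sec:ill}
In this section, we show that Lemma~\ref{lem:elementary}~(b) and Theorems~\ref{thm:dense} and~\ref{thm:smallp} are the only obstructions in $\ell^{p}$ and $L^{p}$.

\begin{theorem} \label{thm:class}
Let $X=Y=\ell^{p}$ with $1<p<\infty$, and let $\phi:(0,1]\to(0,\infty)$ be nondecreasing. The following statements are equivalent.
\begin{enumerate}
\item There are $U$ and $F$ satisfying Assumption~\ref{asm} for which $\Reg$ is not dense in $U$.
\item There is a homeomorphism $F$ of $\ell^{p}$ onto itself that satisfies Assumption~\ref{asm} with $U=\ell^{p}$ and \eqref{finite}, and whose derivative is compact at every point.
\item Either $p=2$ and $\int_{0}^{1}\phi(t)^{2}t^{-5}\,dt<\infty$, or $p>2$ and $\sup_{t}\phi(t)/t^{2}<\infty$.
\end{enumerate}
\end{theorem}
\begin{remark}
For example, let $p=2$ and $\phi(t)=t^{2}|\log t|^{-a}$ for small $t$. Then, all points are regular if $a<0$, the regular points are dense if $0\leq a\leq1/2$, and there may be no regular point if $a>1/2$. For the operators in (b), equation~\eqref{NOE} is well-posed in the sense of Hadamard for all data.
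\end{remark}
\begin{proof}[Proof of Theorem~\ref{thm:class}]
Clearly, (b) implies (a). That (a) implies (c) follows from Theorem~\ref{thm:smallp} for $p<2$, from Theorem~\ref{thm:dense} for $p=2$, and from Lemma~\ref{lem:elementary}~(b) for $p>2$. It remains to derive (b) from (c). Since $F$ may be multiplied by a constant, it suffices to obtain \eqref{stab} up to a constant factor.

\smallskip
\emph{The case $p=2$.}
Put $b_{j}=4^{j}\phi(2^{-j})$ for $j\geq0$. For $j\geq1$, the integral of $\phi(t)^{2}t^{-5}$ over $[2^{-j},2^{1-j}]$ is at least $b_{j}^{2}/32$. Hence, $\sum_{j}b_{j}^{2}<\infty$. We define
\begin{equation} \label{Fg}
g(T)=\sum_{j\geq0}\frac{b_{j}2^{j}T}{1+4^{j}T},\qquad F(x)=\bigl(x_{n}\,g(T_{n}(x))\bigr)_{n\geq1}.
\end{equation}
The function $g$ is continuous, increasing and concave on $[0,\infty)$, with $g(0)=0$. It is smooth on $(0,\infty)$, where $g'(T)=\sum_{j}b_{j}2^{j}(1+4^{j}T)^{-2}$ and $T|g''(T)|\leq2g'(T)$. Moreover,
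\[
\Lambda^{2}:=\int_{0}^{\infty}g'(T)^{2}\,dT\leq\sum_{i,j}b_{i}b_{j}2^{i+j}4^{-\max\{i,j\}}\leq3\sum_{j}b_{j}^{2}<\infty.
\]
If $2^{-j-1}<t\leq2^{-j}$, then the $j$th term of $g$ alone gives
\begin{equation} \label{gphi}
t\,g(t^{2})\geq\tfrac12\,8^{j}t^{3}\phi(2^{-j})\geq\tfrac{1}{16}\phi(t).
\end{equation}

We check the hypotheses of Lemma~\ref{lem:smooth}. On $E_{N}$, the function $x_{n}g(T_{n})$ is smooth where $T_{n}>0$, and its gradient there has norm at most $g(T_{n})+2T_{n}g'(T_{n})\leq3g(T_{n})$. Where $T_{n}=0$, it is differentiable with gradient zero. Thus, $F|_{E_{N}}$ is of class $C^{1}$. Let $x,h\in E_{N}$ with $x_{N}\neq0$, and put $B_{n}=\sum_{m\geq n}x_{m}h_{m}$. For $n\leq N$,
\[
(F''(x)[h,h])_{n}=4h_{n}g'(T_{n})B_{n}+x_{n}\left(4g''(T_{n})B_{n}^{2}+2g'(T_{n})T_{n}(h)\right).
\]
Since $B_{n}^{2}\leq T_{n}\|h\|^{2}$, the absolute value of this expression is at most
\[
4|h_{n}|\,T_{n}^{1/2}g'(T_{n})\|h\|+10|x_{n}|\,g'(T_{n})\|h\|^{2}.
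\]
Since $g'$ is nonincreasing, we have $T_{n}g'(T_{n})^{2}\leq\Lambda^{2}$ and
\[
\sum_{n\leq N}x_{n}^{2}g'(T_{n})^{2}=\sum_{n\leq N}(T_{n}-T_{n+1})g'(T_{n})^{2}\leq\Lambda^{2}.
\]
Therefore, \eqref{second} holds with $K=14\Lambda$.

We next show that $F$ is monotone. With $x$ and $h$ as above,
\[
\langle F'(x)h,h\rangle=\sum_{n\leq N}g(T_{n})h_{n}^{2}+2\sum_{n\leq N}g'(T_{n})(B_{n}-B_{n+1})B_{n}.
\]
We have $2(B_{n}-B_{n+1})B_{n}\geq B_{n}^{2}-B_{n+1}^{2}$ and $B_{N+1}=0$. Summation by parts shows that the second term on the right is at least
\[
g'(T_{1})B_{1}^{2}+\sum_{n=2}^{N}\left(g'(T_{n})-g'(T_{n-1})\right)B_{n}^{2}\geq0.
\]
Hence, $\langle F'(x)h,h\rangle\geq\sum_{n}g(T_{n}(x))h_{n}^{2}$. By continuity, this holds for all $x,h\in E_{N}$.

For $0\leq s\leq1/2$, the triangle inequality for $T_{n}^{1/2}$ shows that one of $T_{n}(x+sh)$ and $T_{n}(x+(s+\frac12)h)$ is at least $T_{n}(h)/16$. By concavity,
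\[
\int_{0}^{1}g(T_{n}(x+sh))\,ds\geq\tfrac12\,g\bigl(T_{n}(h)/16\bigr)\geq\tfrac{1}{32}\,g(T_{n}(h)).
\]
Also, $\sum_{n}h_{n}^{2}g(T_{n}(h))\geq\int_{0}^{\|h\|^{2}}g(T)\,dT\geq\frac12\|h\|^{2}g(\|h\|^{2})$. Consequently,
\begin{equation} \label{monotone}
\langle F(x+h)-F(x),h\rangle\geq\tfrac{1}{64}\|h\|^{2}g(\|h\|^{2}),
\end{equation}
first for $x,h\in E$ and then, by density, for $x,h\in\ell^{2}$. In particular,
\begin{equation} \label{stab2}
\|F(x+h)-F(x)\|\geq\tfrac{1}{64}\|h\|\,g(\|h\|^{2}).
\end{equation}
Together with \eqref{gphi}, this is the required stability estimate. By the Browder--Minty theorem~\cite[Theorem~26.A]{Zeidler}, a continuous monotone map of $\ell^{2}$ is surjective if $\langle F(h),h\rangle/\|h\|\to\infty$ as $\|h\|\to\infty$. This applies by \eqref{monotone}, and \eqref{stab2} shows that $F$ has a continuous inverse.

\smallskip
\emph{The case $p>2$.}
We define
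\begin{equation} \label{Fp}
v_{n}(x)=\bigl(T_{n}(x)+T_{n+1}(x)\bigr)^{1/p},\qquad F(x)=(x_{n}v_{n}(x))_{n\geq1}.
\end{equation}
Each $v_{n}$ is a seminorm with $|x_{n}|\leq v_{n}(x)\leq2\|x\|$. On $E_{N}$, the function $x_{n}v_{n}$ is of class $C^{2}$ where $v_{n}>0$, and its derivative there has norm at most $3v_{n}$. Where $v_{n}=0$, it is differentiable with derivative zero. Thus, $F|_{E_{N}}$ is of class $C^{1}$.

Let $x,h\in E_{N}$ with $x_{N}\neq0$, and put $Q_{n}=\sum_{m\geq n}|x_{m}|^{p-2}h_{m}^{2}$. H\"older's inequality gives $Q_{n}\leq T_{n}^{1-2/p}\|h\|^{2}$. Differentiating $v_{n}^{p}=T_{n}+T_{n+1}$ twice and using the convexity of $v_{n}$, we obtain, for $n\leq N$,
\[
0\leq v_{n}''(x)[h,h]\leq2(p-1)T_{n}^{1/p-1}Q_{n}\leq2(p-1)(Q_{n}/T_{n})^{1/2}\|h\|.
\]
Since $|v_{n}'(x)h|\leq2\|h\|$, it follows that
\begin{equation} \label{Fpsecond}
|(F''(x)[h,h])_{n}|\leq4|h_{n}|\,\|h\|+2(p-1)|x_{n}|(Q_{n}/T_{n})^{1/2}\|h\|.
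\end{equation}
The weighted Hardy inequality~\cite{Copson} states that, for $s>1$, $\lambda_{n}>0$ and $a_{n}\geq0$,
\[
\sum_{n}\lambda_{n}\Bigl(\frac{\lambda_{1}a_{1}+\dots+\lambda_{n}a_{n}}{\lambda_{1}+\dots+\lambda_{n}}\Bigr)^{s}\leq\Bigl(\frac{s}{s-1}\Bigr)^{s}\sum_{n}\lambda_{n}a_{n}^{s}.
\]
We apply it with $s=p/2$, $\lambda_{n}=|x_{n}|^{p}$ and $a_{n}=h_{n}^{2}/x_{n}^{2}$, listing the indices with $x_{n}\neq0$ in decreasing order. This is the step that fails for $p=2$. It gives
\[
\sum_{n\leq N}|x_{n}|^{p}(Q_{n}/T_{n})^{p/2}\leq\Bigl(\frac{p}{p-2}\Bigr)^{p/2}\|h\|^{p}.
\]
By \eqref{Fpsecond}, Lemma~\ref{lem:smooth} applies with $K=4+2(p-1)(p/(p-2))^{1/2}$.

It remains to invert $F$. For $y=F(x)$, we have $|y_{n}|^{p}=T_{n}(x)^{2}-T_{n+1}(x)^{2}$, and therefore
\begin{equation} \label{telescope}
T_{n}(y)=T_{n}(x)^{2}.
\end{equation}
Hence, $F$ is bijective, with inverse given by
\[
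x_{n}=\operatorname{sgn}(y_{n})\bigl(T_{n}(y)^{1/2}-T_{n+1}(y)^{1/2}\bigr)^{1/p}.
\]
Let $\wt{y}=F(\wt{x})$ and $\eta=\|y-\wt{y}\|>0$. Write $u_{n}=T_{n}(x)^{1/p}$ and $v_{n}=v_{n}(x)$, and use tildes for the quantities belonging to $\wt{x}$. By \eqref{telescope}, $u_{n}^{2}$ is the norm of the $n$th tail of $y$. Moreover, $v_{n}^{2}$ is the $\ell^{p/2}$-norm of the pair $(u_{n}^{2},u_{n+1}^{2})$. Thus,
\begin{equation} \label{uv}
|u_{n}^{2}-\wt{u}_{n}^{2}|\leq\eta,\qquad|v_{n}^{2}-\wt{v}_{n}^{2}|\leq2\eta.
\end{equation}
Let $l$ be the first index with $u_{l}^{2}\leq2\eta$. The part of $x-\wt{x}$ with $n\geq l$ has norm at most $u_{l}+\wt{u}_{l}\leq(\sqrt2+\sqrt3)\sqrt{\eta}$. For $n<l$, \eqref{uv} gives $\wt{v}_{n}^{2}\geq\wt{u}_{n}^{2}\geq u_{n}^{2}/2>\eta$ and $|v_{n}-\wt{v}_{n}|\leq2\eta/u_{n}$. From the identity $(x_{n}-\wt{x}_{n})\wt{v}_{n}=y_{n}-\wt{y}_{n}+x_{n}(\wt{v}_{n}-v_{n})$, we obtain
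\[
|x_{n}-\wt{x}_{n}|\leq\frac{|y_{n}-\wt{y}_{n}|}{\sqrt{\eta}}+2\sqrt2\,\eta\,\frac{|x_{n}|}{u_{n}^{2}},\quad n<l.
\]
If $l>1$, then, with $T_{n}=T_{n}(x)$,
\[
\sum_{n<l}\frac{|x_{n}|^{p}}{u_{n}^{2p}}=\sum_{n<l}\frac{T_{n}-T_{n+1}}{T_{n}^{2}}\leq\sum_{n<l-1}\Bigl(\frac{1}{T_{n+1}}-\frac{1}{T_{n}}\Bigr)+\frac{1}{T_{l-1}}\leq\frac{2}{T_{l-1}}\leq\eta^{-p/2}.
\]
Hence, the part of $x-\wt{x}$ with $n<l$ has norm at most $(1+2\sqrt2)\sqrt{\eta}$. Adding the two parts gives
\begin{equation} \label{stabp}
\|x-\wt{x}\|\leq7\|F(x)-F(\wt{x})\|^{1/2},\quad x,\wt{x}\in\ell^{p},
\end{equation}
and (b) follows.
\end{proof}

\begin{remark}
Condition~\eqref{Dini} is sharp for every $q\geq2$. If the integral converges, then $\sum_{j}b_{j}^{q}<\infty$. Let $F_{j}$ be the map in \eqref{Fg} formed with the $j$th term of $g$ only. By the proof above, $F_{j}(0)=0$, $F_{j}'(0)=0$, and $F_{j}'$ has Lipschitz constant $28b_{j}$. Hence, $(F_{j})_{j\geq0}$ maps $\ell^{2}$ into the $q$-convex space $\ell^{q}(\ell^{2})$, and its derivative is Lipschitz continuous and everywhere compact. By \eqref{gphi} and \eqref{stab2} for the individual terms, a multiple of this map satisfies \eqref{stab}.
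\end{remark}

The classification for $L^{p}$ differs from that for $\ell^{p}$ when $p<2$.
\begin{corollary}
Let $X=Y=L^{p}(0,1)$ with $1<p<\infty$. An operator satisfying Assumption~\ref{asm} with $\Reg=\emptyset$ exists if and only if
\[
\int_{0}^{1}\frac{\phi(t)^{2}}{t^{5}}\,dt<\infty\quad(1<p\leq2),\qquad\sup_{t}\frac{\phi(t)}{t^{2}}<\infty\quad(2<p<\infty).
\]
\end{corollary}
\begin{proof}
Necessity follows from Theorem~\ref{thm:dense} with $q=2$ and from Lemma~\ref{lem:elementary}~(b). For sufficiency, put $s=\max\{2,p\}$. The space $L^{p}(0,1)$ contains complemented copies of $\ell^{2}$ and $\ell^{p}$, see \cite[\S6.4]{AK}, and so it is isomorphic to $X_{1}\oplus\ell^{s}$ for some $X_{1}$. Let $G$ be the map of $L^{p}(0,1)$ corresponding to $\mathrm{id}\oplus F$, with $F$ from \eqref{Fg} if $s=2$ and from \eqref{Fp} if $s>2$. Then, $G'$ is Lipschitz continuous and nowhere bounded below. Put $\omega(t)=tg(t^{2})$ or $\omega(t)=t^{2}$, respectively. This increasing function satisfies $\omega(at)\geq a^{3}\omega(t)$ for $0<a\leq1$, and $\phi(t)\leq C\omega(t)\leq C'\,t$ for $0<t\leq1$. One of the two components of any $h$ has norm at least a fixed multiple of $\|h\|$. Thus, \eqref{stab2} or \eqref{stabp} gives $\|G(x+h)-G(x)\|\geq c\,\omega(\|h\|)$ for $\|h\|\leq1$, and a multiple of $G$ satisfies \eqref{stab}.
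\end{proof}

For smoother operators, the critical exponent drops to $1/3$. In contrast to the exponent $1/2$, it is attained in Hilbert space.
\begin{theorem} \label{thm:cubic}
The cubic polynomial
\[
P(x)=\Bigl(x_{n}\sum_{m\geq n}x_{m}^{2}\Bigr)_{n\geq1}
\]
is a homeomorphism of $\ell^{2}$ onto itself, and $\|x-\wt{x}\|\leq2\|P(x)-P(\wt{x})\|^{1/3}$ for all $x,\wt{x}\in\ell^{2}$. Its derivative satisfies \eqref{finite} and is compact at every point.
\end{theorem}
\begin{remark}
The exponent and the degree are both optimal. For unit vectors $h$, the quantity $F(x+th)-F(x-th)-2tF'(x)h$ is uniformly $O(t^{3})$ if $F$ is of class $C^{3}$, and it vanishes if $F$ is a polynomial of degree at most $2$. As in Lemma~\ref{lem:elementary}~(b), a single nonregular point forces $\phi(t)=O(t^{3})$ in the first case, and is impossible under \eqref{stab} in the second. For $F$ of class $C^{2}$, the same argument gives $\phi(t)=o(t^{2})$. Thus, for $\phi(t)=ct^{2}$, Theorem~\ref{thm:dense} is needed only when $F'$ is Lipschitz continuous but not continuously differentiable.
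\end{remark}
\begin{proof}[Proof of Theorem~\ref{thm:cubic}]
The trilinear map $(x,y,z)\mapsto(x_{n}\sum_{m\geq n}y_{m}z_{m})_{n}$ has norm at most $1$. Hence, $P$ is smooth, with
\[
(P'(x)h)_{n}=h_{n}T_{n}(x)+2x_{n}\sum_{m\geq n}x_{m}h_{m}.
\]
This gives \eqref{finite}, and compactness follows from the continuity of $P'$. Write $x=a+d$, $\wt{x}=a-d$ and $c_{n}=a_{n}d_{n}$. Then,
\[
\langle P(x)-P(\wt{x}),x-\wt{x}\rangle=4\sum_{n}d_{n}^{2}\bigl(T_{n}(a)+T_{n}(d)\bigr)+8\sum_{n}c_{n}\sum_{m\geq n}c_{m}.
\]
Every absolutely summable real sequence $(\gamma_{n})$ satisfies $\sum_{n}\gamma_{n}\sum_{m\geq n}\gamma_{m}\geq\frac12(\sum_{n}\gamma_{n})^{2}$. Applying this to $c_{n}$ and to $d_{n}^{2}$, we see that the right-hand side is at least $2\|d\|^{4}=\frac18\|x-\wt{x}\|^{4}$. The stability estimate follows, and the Browder--Minty theorem gives surjectivity.
\end{proof}

\section{Convergence Analysis at the Critical Exponent} \label{sec:conv}
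In this section, we return to the LM-method, in the setting fixed at the beginning of Section~\ref{sec:LM}. At a regular point, convergence follows from the standard argument for inexact Newton methods of Dembo--Eisenstat--Steihaug~\cite{DES}, which we adapt to the rule \eqref{mu}. The new information is that such points are generic.

\begin{theorem} \label{thm:conv}
Suppose that Assumption~\ref{asm}~(a) holds. Let $x^{\dagger}\in\Reg$ and $\mu<\bar{\mu}<1$. Then, there are $\rho,C>0$ such that, for $\|x_{0}-x^{\dagger}\|\leq\rho$ and $\delta\geq0$, the iterates are well-defined up to the stopping index and
\[
\|x_{k}^{\delta}-x^{\dagger}\|\leq C\bar{\mu}^{k}\|x_{0}-x^{\dagger}\|,\quad0\leq k<k_{\ast}.
\]
For $\delta>0$, we have $k_{\ast}=O(1+|\log\delta|)$. Whenever $k_{\ast}$ is finite, $\|x_{k_{\ast}}^{\delta}-x^{\dagger}\|\leq C\delta$. In particular, under the hypotheses of Theorem~\ref{thm:dense} or~\ref{thm:smallp}, these conclusions hold for all $x^{\dagger}$ in an open dense subset of $U$.
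\end{theorem}
\begin{remark}
The hypothesis of \cite{IN} is
\begin{equation} \label{Bregman}
D_{p}(x,\wt{x})\leq C_{F}^{p}\|F(x)-F(\wt{x})\|^{\frac{1+\varepsilon}{2}p}
\end{equation}
on a neighborhood of $x^{\dagger}$, with $0<\varepsilon\leq1$. It implies \eqref{Holder} with $\theta=(1+\varepsilon)/2$, and so $x^{\dagger}\in\Reg$ by Lemma~\ref{lem:elementary}~(b). Hence, the convergence in \cite[Theorem~4.1]{IN}, for which an algebraic rate is given when $\varepsilon<1$, is in fact eventually linear. For $p=2$ and uniformly convex $Y$, Theorems~\ref{thm:dense} and~\ref{thm:conv} cover $\varepsilon=0$ for all $x^{\dagger}$ outside a porous set.
\end{remark}
\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Put $m=\sigma(x^{\dagger})/2$, and choose $0<R\leq m/L$ with $B=B(x^{\dagger},R)\subset U$. We take $\rho<R$. By Lemma~\ref{lem:elementary}~(a),
\begin{equation} \label{error}
m\|x_{k}^{\delta}-x^{\dagger}\|\leq d_{k}+\delta\quad\text{if }x_{k}^{\delta}\in B.
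\end{equation}
This settles the case $k_{\ast}=0$. Otherwise, $d_{0}>\tau\delta$, and so
\begin{equation} \label{d0}
d_{0}\leq\frac{\tau}{\tau-1}\|y-F(x_{0})\|\leq C_{0}\|x_{0}-x^{\dagger}\|
\end{equation}
with $C_{0}$ independent of $\delta$ and $x_{0}\in B$. We can therefore choose $\rho$ so small that
\[
4d_{0}<mR,\qquad2Ld_{0}/m^{2}<\min\{\bar{\mu}-\mu,\ \mu-1/\tau\}.
\]

Suppose that $x_{k}^{\delta}\in B$ and $\tau\delta<d_{k}\leq\bar{\mu}^{k}d_{0}$. By \eqref{error}, $\|x_{k}^{\delta}-x^{\dagger}\|\leq2d_{k}/m$. Hence, \eqref{Taylor} gives
\[
\|y^{\delta}-F(x_{k}^{\delta})-F'(x_{k}^{\delta})(x^{\dagger}-x_{k}^{\delta})\|\leq\delta+2Ld_{k}^{2}/m^{2}<\mu d_{k}.
\]
Comparing the minimum of $\Phi_{\alpha}$ with $\Phi_{\alpha}(x^{\dagger})$ shows that $\psi_{k}(\alpha)<\mu d_{k}$ for small $\alpha$. Comparing it with $\Phi_{\alpha}(x_{k}^{\delta})$ shows that $x_{k}^{\delta}(\alpha)\to x_{k}^{\delta}$ and $\psi_{k}(\alpha)\to d_{k}$ as $\alpha\to\infty$. By continuity, \eqref{mu} has a root. For any root,
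\[
m\|x_{k+1}^{\delta}-x_{k}^{\delta}\|\leq\|F'(x_{k}^{\delta})(x_{k+1}^{\delta}-x_{k}^{\delta})\|\leq(1+\mu)d_{k}\leq2d_{k}.
\]
Thus, $\|x_{k+1}^{\delta}-x^{\dagger}\|\leq4d_{k}/m<R$, and \eqref{Taylor} gives $d_{k+1}\leq\mu d_{k}+2Ld_{k}^{2}/m^{2}\leq\bar{\mu}d_{k}$. By induction, $x_{k}^{\delta}\in B$ and $d_{k}\leq\bar{\mu}^{k}d_{0}$ up to the stopping index. All assertions now follow from \eqref{error} and \eqref{d0}.
\end{proof}

For the operators of Section~\ref{sec:ill}, the method fails although \eqref{NOE} is well-posed.
\begin{theorem} \label{thm:fail}
Let $X=Y=\ell^{p}$, and let $F$ be as in Theorem~\ref{thm:class}~(b), or let $p=2$ and $F=P$.
\begin{enumerate}
\item Let $x^{\dagger}\notin E$. For every $x_{0}$ in the dense set $E$, the iterates, as long as they are defined, stay at a positive distance from $x^{\dagger}$, uniformly in $k$, $\delta$ and $y^{\delta}$.
\item For every $x_{0}\in\ell^{p}$ and $R>0$, there are solutions $x^{\dagger}$ arbitrarily close to $x_{0}$ for which the first step with exact data is undefined or has norm greater than $R$.
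\end{enumerate}
\end{theorem}
\begin{remark}
The set $E$ is meagre. Part (a) uses only \eqref{finite}, and so it also holds for the Mazur map $M$ of Remark~\ref{rmk:Mazur} with $p>2$. For $2<p\leq4$, this map satisfies \eqref{Bregman} itself with $\varepsilon=0$. Indeed, with $a_{n}=\max\{|x_{n}|,|\wt{x}_{n}|\}$ and $c_{n}=|x_{n}-\wt{x}_{n}|\leq2a_{n}$, we have $|(M(x)-M(\wt{x}))_{n}|\geq a_{n}c_{n}/2$, and hence
\[
D_{p}(x,\wt{x})\leq(p-1)\sum_{n}a_{n}^{p-2}c_{n}^{2}\leq4(p-1)\|M(x)-M(\wt{x})\|^{p/2}.
\]
Thus, the restriction $\varepsilon>0$ cannot be removed from the general convergence theorem of \cite{IN}, even for generic solutions.
\end{remark}
\begin{proof}[Proof of Theorem~\ref{thm:fail}]
For (a), let $x_{0}\in E_{N}$. The duality mapping $J_{p}(x)=(|x_{n}|^{p-2}x_{n})_{n}$ preserves supports. If $x_{k}^{\delta}\in E_{N}$, then \eqref{range} and \eqref{finite} give $x_{k+1}^{\delta}\in E_{N}$. Hence, $\|x_{k}^{\delta}-x^{\dagger}\|\geq\|x^{\dagger}-\Pi_{N}x^{\dagger}\|>0$.

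For (b), let $\eta>0$ and $x^{\dagger}=F^{-1}(F(x_{0})+\eta e_{n})$. Then, $x^{\dagger}\to x_{0}$ as $\eta\to0$, uniformly in $n$. Fix $\eta$. Since $F'(x_{0})$ is compact, for large $n$ we have $|(F'(x_{0})h)_{n}|<(1-\mu)\eta$ whenever $\|h\|\leq R$. For all such $h$,
\[
\|y-F(x_{0})-F'(x_{0})h\|=\|\eta e_{n}-F'(x_{0})h\|>\mu\eta=\mu d_{0}.
\]
Therefore, no step of norm at most $R$ satisfies \eqref{mu}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AK} F.~Albiac and N.~J. Kalton. \emph{Topics in Banach Space Theory}. Springer, New York, 2006.
\bibitem{BL} Y.~Benyamini and J.~Lindenstrauss. \emph{Geometric Nonlinear Functional Analysis, Vol.~1}. Amer. Math. Soc., Providence, 2000.
\bibitem{BP} C.~Bessaga and A.~Pe\l czy\'nski. \emph{Selected Topics in Infinite-Dimensional Topology}. PWN, Warsaw, 1975.
\bibitem{Bourgain} J.~Bourgain. The metrical interpretation of superreflexivity in Banach spaces. \emph{Israel J. Math.}, 56:222--230, 1986.
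\bibitem{Copson} E.~T. Copson. Note on series of positive terms. \emph{J. London Math. Soc.}, 3:49--51, 1928.
\bibitem{dHQS} M.~V. de~Hoop, L.~Qiu, and O.~Scherzer. Local analysis of inverse problems: H\"older stability and iterative reconstruction. \emph{Inverse Problems}, 28:045001, 2012.
\bibitem{DES} R.~S. Dembo, S.~C. Eisenstat, and T.~Steihaug. Inexact Newton methods. \emph{SIAM J. Numer. Anal.}, 19:400--408, 1982.
\bibitem{DH} R.~Deville and P.~H\'ajek. Smooth noncompact operators from $C(K)$, $K$ scattered. \emph{Israel J. Math.}, 162:29--56, 2007.
\bibitem{EKN} H.~W. Engl, K.~Kunisch, and A.~Neubauer. Convergence rates for Tikhonov regularisation of non-linear ill-posed problems. \emph{Inverse Problems}, 5:523--540, 1989.
\bibitem{Hanke} M.~Hanke. A regularizing Levenberg--Marquardt scheme, with applications to inverse groundwater filtration problems. \emph{Inverse Problems}, 13:79--95, 1997.
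\bibitem{IN} A.~Ishida and S.~Nagayasu. Convergence of Levenberg--Marquardt method in Banach spaces. arXiv:2610.39131, 2026.
\bibitem{INN} A.~Ishida, S.~Nagayasu, and G.~Nakamura. Convergence analysis of Levenberg--Marquardt method for inverse problem with H\"older stability estimate. arXiv:2501.08932, 2025.
\bibitem{Jin} Q.~Jin. On the regularizing Levenberg--Marquardt scheme in Banach spaces. Preprint, 2011.
\bibitem{Jones} P.~W. Jones. Rectifiable sets and the traveling salesman problem. \emph{Invent. Math.}, 102:1--15, 1990.
\bibitem{LNP} J.~R. Lee, A.~Naor, and Y.~Peres. Trees and Markov convexity. \emph{Geom. Funct. Anal.}, 18:1609--1659, 2009.
\bibitem{MG} G.~Mittal and A.~K. Giri. Improved local convergence analysis of the Landweber iteration in Banach spaces. \emph{Arch. Math. (Basel)}, 120:195--202, 2023.
\bibitem{Pisier} G.~Pisier. Martingales with values in uniformly convex spaces. \emph{Israel J. Math.}, 20:326--350, 1975.
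\bibitem{Schock} E.~Schock. Non-linear ill-posed equations: counter-examples. \emph{Inverse Problems}, 18:715--717, 2002.
\bibitem{SKHK} T.~Schuster, B.~Kaltenbacher, B.~Hofmann, and K.~S. Kazimierski. \emph{Regularization Methods in Banach Spaces}. De Gruyter, Berlin, 2012.
\bibitem{Tessera} R.~Tessera. Asymptotic isoperimetry on groups and uniform embeddings into Banach spaces. \emph{Comment. Math. Helv.}, 86:499--535, 2011.
\bibitem{Zeidler} E.~Zeidler. \emph{Nonlinear Functional Analysis and its Applications II/B}. Springer, New York, 1990.
\end{thebibliography}
\end{document}
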